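# Apprenticeship learning with prior beliefs is within a factor two of minimax regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Junca and Leiva (2025) combine a prior cost vector with a suboptimal expert through a regularized inverse optimization problem. We ask how its apprentice policies compare with the best policy that could be chosen from the same information. Given bounds on the error of the prior and on the suboptimality of the expert, the natural benchmark is the minimax regret. We prove that in every Markov decision process (MDP), some value of the regularization parameter attains this benchmark within a factor 2. The same holds for any number of experts once their demonstrations are suitably pooled. The constant is sharp, and the statement fails for every norm that does not come from an inner product. For one expert, we give a rule for the parameter, computable by bisection, whose worst-case factor is exactly $(3+\sqrt5)/2$. In contrast, the classical apprenticeship learning objective and the discrepancy principle can lose an unbounded factor. No polynomial-time method guarantees a constant below $3/2$ unless P = NP.

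## 1 Introduction

An agent that must act in an MDP seldom knows the cost by which it will be judged, but it often has two imperfect sources of information. The manager of a warehouse, for example, has rough estimates of holding and ordering costs, and also the records of a predecessor who was competent but not optimal. Planning with the estimates ignores the records, while copying the predecessor repeats old mistakes.

Inverse reinforcement learning (IRL) infers a cost from observed behavior (Ng and Russell, 2000). Apprenticeship learning (AL) seeks a policy that compares well with the expert for every cost in a class (Abbeel and Ng, 2004; Syed and Schapire, 2007). Junca and Leiva (2025) connect the two through inverse optimization (IO). They minimize the suboptimality of the expert plus $\alpha$ times the squared distance to a prior cost, and obtain an apprentice policy from the dual solution. Their guarantees evaluate this policy under the learned cost, and they leave the choice of $\alpha$ open. This raises a further question: under the *true* cost, how much is lost by considering only this one-parameter family of policies?

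Bounds on the suboptimality of demonstrators define a convex set of admissible costs (Poiani et al., 2024; Kim et al., 2026). A standard way to act on such a set is to minimize the worst-case regret (Regan and Boutilier, 2009), a criterion that has also been used for imitation (Zhou and Li, 2023). This problem is NP-hard in general (Xu and Mannor, 2009).

The closest approximation guarantees rely on symmetry. Planning with the midpoint of the uncertainty set loses at most a factor 2 for intervals (Kasperski and Zieliński, 2006) and for ellipsoids (Chassein and Goerigk, 2017). Conde (2012) extended the argument to symmetry points of general sets. An expert destroys this symmetry, and the admissible set need not even contain the prior. A related theme appears in optimal recovery, where suitably tuned Tikhonov regularization is worst-case optimal for estimation under two quadratic constraints (Melkman and Micchelli, 1979; Beck and Eldar, 2007; Foucart and Liao, 2023). Those results concern linear observations and Hilbert-space error. Here both the observation and the loss involve the optimal value of an MDP.

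**Contribution.** We prove that the apprentices of Junca and Leiva always include a policy within a sharp factor 2 of the minimax regret (Theorem 1). The factor does not depend on the MDP, the discount factor, or the number of experts. We show that this property characterizes Euclidean regularizers (Theorem 2). Theorem 1 is an existence result, so for a single expert we also give a computable certificate for a given $\alpha$. It leads to a selection rule with exact worst-case factor $(3+\sqrt5)/2\approx2.618$ (Theorem 3). Finally, we show that the usual alternatives have unbounded factors (Proposition 4), and that efficient algorithms cannot avoid a constant loss (Theorem 4).

### 1.1 Notation

We write $\Delta^k$ for the probability simplex in $\mathbb R^k$, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max\{x,0\}$. The golden ratio is $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi=2+1/\varphi$.

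## 2 Preliminaries and problem formulation

We first recall the linear programming description of an MDP and the regularized inverse problem. We then define the benchmark.

### 2.1 Infinite horizon MDPs

Consider finite state and action spaces $\mathcal S,\mathcal A$, a transition law $P$, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. The normalized occupancy measures of stationary policies form the polytope
$$\mathcal F=\{\mu\ge0: T_\gamma\mu=\nu_0\},\qquad (T_\gamma)_{s',(s,a)}=\frac{\delta_{s's}-\gamma P(s'\mid s,a)}{1-\gamma},$$
and the expected cost of $\mu$ under a cost vector $c$ is $\langle c,\mu\rangle$ (Puterman, 1994). We identify policies with points of $\mathcal F$.

Let $\hat c$ be the prior. We write candidate costs as
$$c_\theta=\hat c+\Phi\theta,\qquad\theta\in\mathbb R^d,$$
for a fixed matrix $\Phi$. The tabular case is $\Phi=I$, and other choices allow features and weighted priors. Put $|x|=\|\Phi^\top x\|$. The *regret* of $\mu$ under $c_\theta$ is
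$$\ell(\theta,\mu)=\langle c_\theta,\mu\rangle-\min_{\mu'\in\mathcal F}\langle c_\theta,\mu'\rangle\ \ge0.$$
It is convex in $\theta$ and satisfies
$$\ell(\theta,\mu)-\ell(\theta,\mu')=\langle c_\theta,\mu-\mu'\rangle.\tag{1}$$

### 2.2 Apprenticeship learning with prior beliefs

Given an expert $\mu_E\in\mathcal F$ and $\alpha\ge0$, consider
$$\min_{\theta,u}\ \alpha\|\theta\|^2+\langle\mu_E,c_\theta-T_\gamma^\top u\rangle\quad\text{s.t.}\quad c_\theta-T_\gamma^\top u\ge0.\tag{IO-AL$_\alpha$}$$
When $\Phi$ has orthonormal columns, this is the problem of Junca and Leiva (2025) over the cost class $\hat c+\operatorname{range}\Phi$. Section 5.2 discusses their normalization of costs to a box. Eliminating $u$ leaves the objective $\alpha\|\theta\|^2+\ell(\theta,\mu_E)$. An *apprentice* is an optimal Lagrange multiplier $\mu_A$ of the constraint.

**Proposition 1 (Apprentices).** *For $\alpha>0$, the apprentices are the solutions of*
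$$\min_{\mu\in\mathcal F}\ \langle\hat c,\mu\rangle+\frac{|\mu-\mu_E|^2}{4\alpha}.\tag{2}$$
*The optimal $\theta_\alpha$ is unique, and every apprentice satisfies*
$$2\alpha\theta_\alpha=\Phi^\top(\mu_A-\mu_E),\qquad \ell(\theta_\alpha,\mu_A)=0.\tag{3}$$
*For $\alpha=0$, the apprentices are the minimizers of $\langle\hat c,\mu\rangle$ over $\{\mu\in\mathcal F:|\mu-\mu_E|=0\}$.*

*Proof.* The problem is a feasible convex quadratic program that is bounded below, so it has a primal-dual solution. Minimizing the Lagrangian over $u$ forces $\mu\in\mathcal F$ and leaves $\alpha\|\theta\|^2+\langle c_\theta,\mu_E-\mu\rangle$. Minimizing over $\theta$ gives the stated dual problems. Equations (3) are the saddle-point conditions, and uniqueness follows from strict convexity. ∎

### 2.3 Our problem

We are given the MDP and experts $\mu_1,\dots,\mu_k\in\mathcal F$. We are told that the error of the prior is at most $r>0$ and that expert $i$ has regret at most $\varepsilon_i$. The admissible parameters form the compact convex set
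$$U=\{\theta\in B:\ \ell(\theta,\mu_i)\le\varepsilon_i\text{ for all }i\},\qquad B=\{\theta:\|\theta\|\le r\},$$
which we assume is nonempty. The worst-case regret and the minimax regret are
$$R(\mu)=\max_{\theta\in U}\ell(\theta,\mu),\qquad R^*=\min_{\mu\in\mathcal F}R(\mu).$$
The minimum includes randomized policies. We also use the *margin*
$$\tau=\max_{\theta\in B}\min_i\big(\varepsilon_i-\ell(\theta,\mu_i)\big)\ \ge0.$$

Pooling the demonstrations with weights $w\in\Delta^k$ produces the single expert $\mu_w=\sum_iw_i\mu_i$. Let $\mathcal P$ be the set of all apprentices of (IO-AL$_\alpha$) with $\mu_E=\mu_w$, over $\alpha\ge0$ and $w\in\Delta^k$. For one expert, $\mathcal P$ is the regularization path. It does not depend on $r$ or on the $\varepsilon_i$. We want to compare the policies in $\mathcal P$ with $R^*$, and to select a good one.

## 3 The minimax regret viewpoint

We first show that every policy is dominated, in a geometric sense, by an apprentice. We then show that domination controls regret, and that this depends on the norm being Euclidean.

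### 3.1 Apprentices dominate all policies

**Definition 1 (Domination).** A policy $\mu$ *dominates* $\bar\mu$ if $\langle\hat c,\mu\rangle\le\langle\hat c,\bar\mu\rangle$ and $|\mu-\mu_i|\le|\bar\mu-\mu_i|$ for all $i$.

**Lemma 1.** *Every $\bar\mu\in\mathcal F$ is dominated by an element of $\mathcal P$.*

*Proof.* Let $f_0(\mu)=\langle\hat c,\mu-\bar\mu\rangle$ and $f_i(\mu)=|\mu-\mu_i|^2-|\bar\mu-\mu_i|^2$. Take a saddle point $(\mu,\lambda)$ of $\sum_{j=0}^k\lambda_jf_j(\mu)$ on $\mathcal F\times\Delta^{k+1}$. Then $\max_jf_j(\mu)\le\max_jf_j(\bar\mu)=0$, so $\mu$ dominates $\bar\mu$.

Suppose that $\lambda_0<1$, and put $w_i=\lambda_i/(1-\lambda_0)$. Then $\mu$ minimizes
$$\lambda_0\langle\hat c,\cdot\rangle+(1-\lambda_0)|\cdot-\mu_w|^2$$
over $\mathcal F$. If $\lambda_0>0$, it is an apprentice for $\alpha=\lambda_0/(4(1-\lambda_0))$. If $\lambda_0=0$, then $|\mu-\mu_w|=0$, and any apprentice of $\mu_w$ for $\alpha=0$ dominates $\mu$.

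Suppose that $\lambda_0=1$. Then $\mu$ lies in the face $\mathcal F_0$ of policies that are optimal for $\hat c$. Repeat the saddle-point argument on $\mathcal F_0$, using only $f_1,\dots,f_k$. It gives $w$ and a point $\mu'\in\mathcal F_0$ that dominates $\bar\mu$ and minimizes $|\cdot-\mu_w|^2$ on $\mathcal F_0$. The optimality condition for (2) at $\mu'$ is
$$\big\langle2\alpha\hat c+\Phi\Phi^\top(\mu'-\mu_w),\,v-\mu'\big\rangle\ge0\quad\text{for every vertex }v\text{ of }\mathcal F.$$
It holds for $v\in\mathcal F_0$ by the choice of $\mu'$. It holds for the finitely many other vertices when $\alpha$ is large. Hence $\mu'\in\mathcal P$. ∎

The last step is the exact regularization argument of Mangasarian and Meyer (1979).

### 3.2 A factor of two

We distinguish two cases according to the margin. When the margin is small, it suffices to secure a guaranteed improvement over a pooled expert.

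**Lemma 2 (Small margin).** *Some $\mu_A\in\mathcal P$ satisfies $R(\mu_A)\le\tau$.*

*Proof.* Write $\varepsilon_w=\sum_iw_i\varepsilon_i$. By the minimax theorem,
$$\tau=\max_{\theta\in B}\min_{w,\mu}\big[\varepsilon_w+\langle c_\theta,\mu-\mu_w\rangle\big]=\min_{w,\mu}\big[\varepsilon_w+\langle\hat c,\mu-\mu_w\rangle+r|\mu-\mu_w|\big].\tag{4}$$
Let $(w,\bar\mu)$ attain the last minimum. Lemma 1, applied to the single expert $\mu_w$, gives an apprentice $\mu_A$ such that $(w,\mu_A)$ also attains it. For $\theta\in U$,
$$\ell(\theta,\mu_A)=\ell(\theta,\mu_w)+\langle c_\theta,\mu_A-\mu_w\rangle\le\varepsilon_w+\langle c_\theta,\mu_A-\mu_w\rangle\le\tau.\qquad∎$$

When the margin is large, each expert's constraint is implied by a single linear inequality. Fix $\mu^*$ with $R(\mu^*)=R^*$.

**Lemma 3 (Large margin).** *If $\tau>R^*$, then $U$ contains*
$$W=\{\theta\in B:\ \langle c_\theta,\mu_i-\mu^*\rangle<\varepsilon_i-R^*\text{ for all }i\}.$$

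*Proof.* A point $\theta$ attaining $\tau$ belongs to $U$. It also belongs to $W$, because
$$\langle c_\theta,\mu_i-\mu^*\rangle\le\ell(\theta,\mu_i)\le\varepsilon_i-\tau.$$
At any $\theta\in W\cap U$, equation (1) gives
$$\ell(\theta,\mu_i)=\langle c_\theta,\mu_i-\mu^*\rangle+\ell(\theta,\mu^*)<\varepsilon_i.$$
Thus the nonempty set $W\cap U$ is both open and closed in $W$. Since $W$ is convex, it is connected, and so $W\cap U=W$. ∎

**Theorem 1.** *For every MDP, prior, and collection of experts, some $\mu_A\in\mathcal P$ satisfies*
$$R(\mu_A)\le2R^*.$$
*The constant 2 cannot be improved, even with one expert and $\Phi=I$.*

*Proof.* If $\tau\le R^*$, apply Lemma 2. Otherwise, let $\mu_A\in\mathcal P$ dominate $\mu^*$. Suppose that $\ell(\theta,\mu_A)>2R^*$ for some $\theta\in U$. We will reflect $\theta$ in the hyperplane on which $\mu_A$ and $\mu^*$ have equal cost, and obtain an admissible parameter at which $\mu^*$ has regret above $R^*$.

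Put $z=\Phi^\top(\mu_A-\mu^*)$ and
$$t=\langle c_\theta,\mu_A-\mu^*\rangle=\ell(\theta,\mu_A)-\ell(\theta,\mu^*)>R^*.$$
Since $\langle\hat c,\mu_A-\mu^*\rangle\le0$, we have $\langle\theta,z\rangle\ge t>0$. Define $\theta'=\theta-2tz/\|z\|^2$. Then
$$\|\theta'\|^2=\|\theta\|^2-\frac{4t(\langle\theta,z\rangle-t)}{\|z\|^2}\le r^2.$$

Squaring $|\mu_A-\mu_i|\le|\mu^*-\mu_i|$ gives $\|z\|^2\le2\langle z,\Phi^\top(\mu_i-\mu^*)\rangle$. Consequently,
$$\begin{aligned}
\langle c_{\theta'},\mu_i-\mu^*\rangle&\le\langle c_\theta,\mu_i-\mu^*\rangle-t\\
&=\ell(\theta,\mu_i)-\ell(\theta,\mu_A)\\
&<\varepsilon_i-2R^*
\end{aligned}$$
for every $i$. Hence $\theta'\in W$, and $\theta'\in U$ by Lemma 3. However,
$$\ell(\theta',\mu^*)\ge\langle c_{\theta'},\mu^*-\mu_A\rangle=t>R^*,$$
which is a contradiction.

For sharpness, take one state, two actions, $\hat c=0$, and $r=1$. Let the expert play the first action, with $\varepsilon_1=2$. Then $U=B$, and the only apprentice is the expert, whose worst-case regret is $\sqrt2$. The uniform policy has worst-case regret $\sqrt2/2$. ∎

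### 3.3 The role of the Euclidean norm

The proof uses a reflection in a direction that is not known in advance. This is essential.

**Theorem 2.** *Let $N$ be a norm on $\mathbb R^d$, and replace $\|\theta\|$ by $N(\theta)$ both in (IO-AL$_\alpha$) and in the definition of $B$. The guarantee of Theorem 1 holds for all instances if and only if $N$ is induced by an inner product. For any other norm, it fails with one state, three actions, and one expert.*

The proof is in Appendix A.1.

## 4 Algorithm

The parameter in Theorem 1 depends on the unknown policy $\mu^*$. We now select $\alpha$ from the data in the setting of Junca and Leiva, with one expert $\mu_E$ and one bound $\varepsilon$. For $\alpha>0$, define the prior slack and the expert slack by
$$s_P(\alpha)=\alpha\big(r^2-\|\theta_\alpha\|^2\big),\qquad s_E(\alpha)=\varepsilon-\ell(\theta_\alpha,\mu_E).$$
Both are available after solving (IO-AL$_\alpha$) once. We bound $R^*$ from below by averaging two scenarios, as in analyses of the midpoint rule (Mastin et al., 2015).

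**Lemma 4.** *Let $\mu_A$ be an apprentice for $\alpha>0$, and write $D(\theta)=\ell(\theta,\mu_A)$. For all $\mu\in\mathcal F$, $v\in\mathbb R^d$, and $t\ge0$,*
$$\max\{\ell(\theta_\alpha+v,\mu),\ \ell(\theta_\alpha-tv,\mu)\}\ \ge\ \frac{tD(\theta_\alpha+v)+D(\theta_\alpha-tv)}{1+t}.$$

*Proof.* Average the two regrets with weights $t/(1+t)$ and $1/(1+t)$. By (1), the average equals the right-hand side plus $\langle c_{\theta_\alpha},\mu-\mu_A\rangle$. This last term is nonnegative by (3). ∎

**Proposition 2 (Certificate).** *If both slacks are positive at $\alpha$, then every apprentice for $\alpha$ satisfies*
$$R(\mu_A)\le\max\Big\{2+\frac{s_E}{s_P},\ 1+\frac{s_P}{s_E}\Big\}R^*.$$

*Proof.* Write $R=R(\mu_A)$, and assume $R>0$. Choose $\theta_\alpha+v\in U$ with $D(\theta_\alpha+v)=R$. Then $v\neq0$. Put $z=2\alpha\langle\theta_\alpha,v\rangle$. By (1) and (3), for every real $t$,
$$\begin{aligned}
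\alpha\big(r^2-\|\theta_\alpha+tv\|^2\big)&=s_P-tz-\alpha t^2\|v\|^2,\\
\varepsilon-\ell(\theta_\alpha+tv,\mu_E)&=s_E+tz-D(\theta_\alpha+tv).
\end{aligned}$$
Taking $t=1$ gives
$$0<\alpha\|v\|^2\le s_P-z,\qquad0<R\le s_E+z.\tag{5}$$

Now move in the opposite direction. For $t\ge0$, (5) implies
$$\alpha\big(r^2-\|\theta_\alpha-tv\|^2\big)\ge(1+t)\big(s_P-t(s_P-z)\big).$$
Therefore $\theta_\alpha-tv\in B$ for $0\le t\le t_0:=s_P/(s_P-z)$. Let $t$ be the largest number in $[0,t_0]$ such that $\theta_\alpha-tv\in U$.

If $t=t_0$, Lemma 4 gives $R^*\ge t_0R/(1+t_0)$. Since $z>-s_E$,
$$R\le(2-z/s_P)R^*\le(2+s_E/s_P)R^*.$$

If $t<t_0$, the expert's constraint is tight, so $D(\theta_\alpha-tv)=s_E-tz\ge0$. By Lemma 4 and $R/(s_E+z)\le1$,
$$R^*\ge\frac{R}{1+t}\Big(t+\frac{s_E-tz}{s_E+z}\Big)=\frac{s_E}{s_E+z}R.$$
Since $z<s_P$, we obtain $R\le(1+s_P/s_E)R^*$. ∎

The certificate suggests fixing the ratio $s_P/s_E$. This makes $\theta_\alpha$ a weighted analytic center of the two constraints defining $U$, in the sense of Sonnevend (1986). The certificate is smallest when
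$$\boxed{\ \alpha\big(r^2-\|\theta_\alpha\|^2\big)=\varphi\,\big(\varepsilon-\ell(\theta_\alpha,\mu_E)\big).\ }\tag{6}$$

Let $G>0$ be an upper bound on $|\mu-\mu'|$ over $\mathcal F$. In the tabular case one can take $G=\sqrt2$.

> **Algorithm 1: Balancing the slacks**
>
> **Input:** the MDP, $\hat c,\Phi,\mu_E,r,\varepsilon$, and a tolerance $\delta\in(0,1)$.
>
> 1. Set $\alpha_-=0$ and $\alpha_+=2\varepsilon/r^2+G/r$.
> 2. Solve (IO-AL$_\alpha$) at $\alpha=(\alpha_-+\alpha_+)/2$.
> 3. If both slacks are positive and the factor in Proposition 2 is at most $\varphi^2+\delta$, return the apprentice.
> 4. If $s_P<\varphi s_E$, set $\alpha_-=\alpha$. Otherwise set $\alpha_+=\alpha$. Go to Step 2.

If $\tau=0$, the proof of Lemma 2 shows that the convex program in (4) yields a policy with zero worst-case regret. It remains to treat $\tau>0$.

**Theorem 3.** *Suppose that $\tau>0$.*

1. *Equation (6) has a solution $\alpha>0$, and every apprentice for such an $\alpha$ satisfies $R(\mu_A)\le\varphi^2R^*$.*
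2. *Algorithm 1 returns a policy with $R(\mu_A)\le(\varphi^2+\delta)R^*$ after solving $O\big(1+\log\frac{\varepsilon+Gr}{\delta\tau}\big)$ convex quadratic programs.*
3. *For each $\kappa>0$, the worst-case factor of the rule $s_P=\kappa s_E$ over all instances is exactly $\max\{2+1/\kappa,\,1+\kappa\}$. In particular, $\varphi$ is the best ratio.*

The proof is in Appendix A.2.

The guarantee also tolerates an inexact solution of (2). The suboptimality of $\mu\in\mathcal F$ in (2) equals
$$\langle c_{\theta_\alpha},\mu-\mu_A\rangle+|\mu-\mu_A|^2/(4\alpha),$$
and both terms are nonnegative. If their sum is at most $\xi$ and $\theta_\alpha\in B$, then (1) gives $R(\mu)\le R(\mu_A)+\xi+4r\sqrt{\alpha\xi}$.

When separate bounds $r$ and $\varepsilon$ are unavailable, each fixed $\alpha$ still has a guarantee. It holds simultaneously for all bounds on the combined error.

**Proposition 3 (Combined error).** *Let $\mu_A$ be an apprentice for $\alpha>0$, and let $J(\theta)=\alpha\|\theta\|^2+\ell(\theta,\mu_E)$. On every nonempty set $V=\{J\le\Lambda\}$, the worst-case regret of $\mu_A$ is at most twice the minimax regret.*

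*Proof.* By (1) and (3), for every $v$,
$$J(\theta_\alpha+v)=J(\theta_\alpha)+\alpha\|v\|^2+D(\theta_\alpha+v).$$
Let $\theta_\alpha+v$ maximize $D$ on $V$, and let $t\in[0,1]$ be largest with $\theta_\alpha-tv\in V$. If $t=1$, Lemma 4 gives the factor 2. If $t<1$, then $J(\theta_\alpha-tv)=\Lambda\ge J(\theta_\alpha+v)$. Hence $D(\theta_\alpha-tv)\ge D(\theta_\alpha+v)$, and Lemma 4 gives the factor 1. ∎

## 5 Worst-case instances

We now examine the limits of these guarantees. The first family of examples also supplies the lower bounds in Theorems 2 and 3.

### 5.1 Three actions

Let $N$ be a norm on $\mathbb R^2$, let $p$ be a linear functional of dual norm one, and let $b\in(0,1)$. Define the cap
$$K=\{\theta:N(\theta)\le1,\ p(\theta)\ge b\}.$$
Let $f$ be an affine function such that $M_+=\max_Kf$ and $M_-=-\min_Kf$ are positive. For $\eta>0$, consider one state with actions $0,1,2$ and costs
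$$c_\theta=\big(0,\ \ p(\theta)-2,\ \ p(\theta)-2-\eta f(\theta)\big).\tag{7}$$
The expert plays action 0. Take $\varepsilon=2-b$ and $B=\{N\le1\}$.

**Lemma 5.** *As $\eta\to0$, every policy that avoids action 2 has worst-case regret at least $\big(1+M_+/M_--o(1)\big)R^*$, and $R^*>0$.*

*Proof.* Here $U=\{N\le1,\ p\ge b+\eta f_+\}$. These sets increase to a dense subset of $K$ as $\eta\downarrow0$. In particular, $f$ eventually takes both signs on $U$, so $R^*>0$. A policy that avoids action 2 has worst-case regret at least $\eta(M_+-o(1))$. Playing action 2 with probability $M_+/(M_++M_-)$, and action 1 otherwise, has worst-case regret at most $\eta M_+M_-/(M_++M_-)$. ∎

When $N$ is Euclidean, we can append two actions with prohibitive prior costs and choose their features so that $\Phi^\top\Phi$ is a multiple of the identity. The Euclidean examples are therefore instances of the original formulation, with an affine cost class.

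**Proposition 4.** *With the Euclidean norm, each of the following methods has an unbounded ratio $R/R^*$:*

1. *copying the expert;*
2. *planning with the prior;*
3. *the discrepancy principle $\ell(\theta_\alpha,\mu_E)=\varepsilon$ (Morozov, 1966);*
4. *the choice $\alpha=\varepsilon/r^2$ (Miller, 1970);*
5. *the AL objective $\min_\mu\max_\theta\langle c_\theta,\mu-\mu_E\rangle$, with $\theta$ ranging over either $B$ or $U$.*

*Proof.* Take $p(\theta)=\theta_1$ and $b=1/2$. If action 2 is deleted, then $\theta_\alpha=(1/(2\alpha),0)$ for $\alpha\ge1/4$. Restoring action 2 can only increase the objective, and leaves it unchanged where $f<0$. So if $f<0$ at this point, it remains the solution and its apprentices avoid action 2.

First let $f=\theta_1-1/2-\delta$. The second, third and fourth methods use $\theta=(0,0)$, $(1/2,0)$ and $(1/3,0)$, respectively. Thus the first four methods all avoid action 2.

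Next let $f=1-\delta-\theta_1$. Action 1 has AL objective value $-1$. Every other policy has cost above $-1$ at $(1,0)\in U$, so the fifth method selects action 1.

In both cases $M_+/M_-=(1/2-\delta)/\delta$. Apply Lemma 5 and let $\delta\to0$. ∎

### 5.2 Restricting costs to a box

Junca and Leiva run their algorithm with $\Phi=I$ and the normalization $\|c\|_\infty\le1$. Used as a normalization, this box does not affect our results. Multiplying $\hat c$, $r$, $\varepsilon$ and $1/\alpha$ by a common factor preserves the apprentices and all regret ratios. Comparison with $c=0$ shows that $\|\theta_\alpha\|\le\|\hat c\|$. After scaling so that $2\|\hat c\|+r<1$, the box is therefore inactive.

If the box instead cuts the admissible set, no constant factor is possible. Take one state, $n$ actions, $\hat c=-\mathbf1$, $r=\varepsilon=1$, and an expert who plays the first action. For every $\alpha$, the boxed problem is solved by $c=\hat c$. Stationarity at this corner requires $\mu_E-\mu_A\ge0$, so $\mu_A=\mu_E$. Its worst-case regret is 1, while that of the uniform policy is at most $1/\sqrt n$.

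### 5.3 Computational limits

Leaving the family $\mathcal P$ does not allow an efficient algorithm to approach the benchmark.

**Theorem 4.** *Unless P = NP, there is no $\delta>0$ for which a polynomial-time algorithm always returns a policy with $R(\mu)\le(3/2-\delta)R^*$. This holds even with one expert and $\Phi=I$.*

The proof is in Appendix A.3.

## 6 Conclusion

The regularized inverse problem of Junca and Leiva arises from relaxing a complementary slackness condition, without reference to minimax regret. Nevertheless, its apprentices come within a sharp factor 2 of that benchmark for any number of experts, and only Euclidean norms have this property. For one expert, balancing the two slacks gives a criterion for $\alpha$ with factor $\varphi^2$.

Our bounds leave the best polynomial-time factor for one expert between $3/2$ and $\varphi^2$. We have also assumed that the dynamics and the expert's occupancy measure are known. It would be useful to determine how many oracle calls are needed to implement (6) from samples.

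## References

- P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- D. Amir. *Characterizations of Inner Product Spaces*. Birkhäuser, 1986.
- A. Beck and Y. C. Eldar. Regularization in regression with bounded noise: a Chebyshev center approach. *SIAM J. Matrix Anal. Appl.*, 2007.
- A. Chassein and M. Goerigk. Minmax regret combinatorial optimization problems with ellipsoidal uncertainty sets. *European J. Oper. Res.*, 2017. arXiv:1606.01180.
- E. Conde. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European J. Oper. Res.*, 2012.
- S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? *Constr. Approx.*, 2023. arXiv:2111.02601.
- M. Junca and E. Leiva. Apprenticeship learning with prior beliefs using inverse optimization. arXiv:2505.21639, 2025.
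- A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*, 2006.
- K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: a feasible reward set approach. arXiv:2605.30903, 2026.
- L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory, and Computing*, 1973.
- O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 1979.
- A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. *ISAAC*, 2015. arXiv:1401.7043.
- A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 1979.
- K. Miller. Least squares methods for ill-posed problems with a prescribed bound. *SIAM J. Math. Anal.*, 1970.
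- V. A. Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, 1966.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- R. Poiani, G. Curti, A. M. Metelli, and M. Restelli. Sub-optimal experts mitigate ambiguity in inverse reinforcement learning. *NeurIPS*, 2024.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- K. Regan and C. Boutilier. Regret-based reward elicitation for Markov decision processes. *UAI*, 2009.
- A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 1979.
- G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. *System Modelling and Optimization*, 1986.
- U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
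- H. Xu and S. Mannor. Parametric regret in uncertain Markov decision processes. *CDC*, 2009.
- W. Zhou and W. Li. PAGAR: taming reward misalignment in inverse reinforcement learning-based imitation learning with protagonist antagonist guided adversarial reward. arXiv:2306.01731, 2023.

## A Appendix: Remaining proofs

### A.1 Proof of Theorem 2

If $N$ comes from an inner product, absorb a change of basis into $\Phi$ and apply Theorem 1.

Otherwise, the dual norm violates the parallelogram law on some plane. Hence there is a linear surjection $Q:\mathbb R^d\to\mathbb R^2$ whose quotient norm $\bar N(x)=\min\{N(\theta):Q\theta=x\}$ does not come from an inner product. The instances $(\Phi,\bar N)$ and $(\Phi Q,N)$ have the same admissible costs and the same apprentices. We may therefore assume that $d=2$ and that the unit ball is not an ellipse.

*Finding an asymmetric cap.* All but countably many functionals $p$ of dual norm one attain their maximum on the unit ball at a unique point $v$. For each such $p$, choose a nonzero functional $q$ with $q(v)=0$. We claim that, for some such $p$ and some $b\in(0,1)$, the cap $K$ of Section 5.1 satisfies
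$$\max_Kq\ne-\min_Kq.\tag{8}$$

Suppose not, and fix $p$. In the coordinates $(x,y)=(q(\theta),p(\theta))$, central symmetry lets us write the unit ball as
$$\{|y|\le1,\ -h(-y)\le x\le h(y)\},$$
with $h$ continuous and concave. The failure of (8) says that
$$\max_{b\le y\le1}h(y)=\max_{b\le y\le1}h(-y)\qquad\text{for all }b\in(0,1).$$
Letting $b\downarrow0$ shows that $h$ attains its global maximum both on $[-1,0]$ and on $[0,1]$. By concavity it does so at 0. The displayed equality then reads $h(b)=h(-b)$.

Thus $(x,y)\mapsto(x,-y)$ is an isometry of $N$ with fixed line $\ker p$. Varying $p$ gives infinitely many linear isometries. The group of linear isometries is compact, so it preserves an inner product. An infinite closed subgroup of $O(2)$ contains all rotations, so the unit ball is an ellipse. This contradiction proves (8). Characterizations of ellipses by reflections are classical; see Amir (1986).

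*The instance.* After possibly changing the sign of $q$, we have $\max_Kq>-\min_Kq\ge0$. Use (7) with $f=q-\delta$, where $\delta>0$ is small enough that $M_+>M_->0$.

If action 2 is deleted, the objective is $\alpha N(\theta)^2+(2-p(\theta))_+$. Replacing $\theta$ by $p(\theta)_+v$ does not increase it. So for every $\alpha\ge0$ it has a minimizer on the ray through $v$. There $f=-\delta$, so this point also minimizes the objective with action 2 restored.

By the saddle-point property, every apprentice is optimal for the cost at this minimizer. Every apprentice therefore avoids action 2. For small $\eta$, Lemma 5 gives $R(\mu_A)>2R^*$ for all of them. ∎

### A.2 Proof of Theorem 3

*Part 1.* Comparing $\theta_\alpha$ with a point attaining $\tau$ shows that the optimal value of (IO-AL$_\alpha$) is at most $\alpha r^2+\varepsilon-\tau$. Equivalently,
$$s_P(\alpha)+s_E(\alpha)\ge\tau.\tag{9}$$
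Since $-2\alpha\theta_\alpha$ is a subgradient of $\ell(\cdot,\mu_E)$ at $\theta_\alpha$, monotonicity gives $\langle\alpha\theta_\alpha-\beta\theta_\beta,\theta_\alpha-\theta_\beta\rangle\le0$ for $\alpha,\beta>0$. Hence
$$\|\theta_\alpha-\theta_\beta\|\le\frac{|\alpha-\beta|}{\alpha}\|\theta_\beta\|,\tag{10}$$
and the slacks are continuous.

For $0<\alpha\le\tau/(2r^2)$, we have $s_P\le\tau/2\le s_E$ by (9), so $s_P<\varphi s_E$. At $\alpha=2\varepsilon/r^2+G/r$, equation (3) gives $\|\theta_\alpha\|\le G/(2\alpha)$, and therefore
$$s_P\ge\alpha r^2-\frac{G^2}{4\alpha}>2\varepsilon\ge\varphi s_E.$$
So (6) has a solution. At any solution, both slacks are at least $\tau/3$ by (9), and Proposition 2 gives the factor $\varphi^2$.

*Part 2.* Rescale $\theta$ and the costs so that $r=1$ and $\varepsilon+G=1$. By the signs just established, the current bisection interval always contains a solution $\beta\in[\tau/2,2]$ of (6). This solution has $\|\theta_\beta\|\le1$.

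Suppose the interval has length $\xi\le\tau/4$. Then (10) gives $\|\theta_\alpha-\theta_\beta\|\le4\xi/\tau$ at its midpoint $\alpha$. Since $\ell(\cdot,\mu_E)$ is $G$-Lipschitz, the slacks at $\alpha$ and $\beta$ differ by $O(\xi/\tau)$. Both slacks at $\beta$ are at least $\tau/3$. The stopping test therefore succeeds once $\xi$ is a sufficiently small constant multiple of $\delta\tau^2$. This takes $O(1+\log(1/(\delta\tau)))$ steps. Undoing the scaling gives the claim.

*Part 3.* The upper bound follows from (9) and Proposition 2.

For the lower bounds, use (7) with the Euclidean norm and $p(\theta)=\theta_1$. Choose $\rho\in(b,1)$ such that
$$\frac{1-\rho^2}{2\rho}=\kappa(\rho-b),$$
and put $\theta^\circ=(\rho,0)$. Suppose that $f(\theta^\circ)<0$. As in the proof of Proposition 4, $\alpha=1/(2\rho)$ gives $\theta_\alpha=\theta^\circ$. This parameter satisfies $s_P=\kappa s_E$, and its apprentice avoids action 2. We apply Lemma 5 to two choices of $f$.

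First take $f=\theta_1-\rho-\delta$. As $\delta\to0$,
$$\frac{M_+}{M_-}\to\frac{1-\rho}{\rho-b}=\frac{2\rho\kappa}{1+\rho},$$
which tends to $\kappa$ as $b\to1$. This gives the lower bound $1+\kappa$.

Next let $x=(b,\sqrt{1-b^2})$, and let $x'\in K$ be the other endpoint of the chord of the unit circle through $x$ and $\theta^\circ$. Take $f(\theta)=\langle x',\theta^\circ-\theta\rangle-\delta$, which is minimized on $K$ at $x'$. The intersecting chords identity gives $\|x-\theta^\circ\|\,\|x'-\theta^\circ\|=1-\rho^2$. Since $M_+\ge f(x)$,
$$\lim_{\delta\to0}\frac{M_+}{M_-}\ge\frac{\|x-\theta^\circ\|}{\|x'-\theta^\circ\|}=\frac{1-2b\rho+\rho^2}{1-\rho^2}=1+\frac1\kappa.$$
This gives the lower bound $2+1/\kappa$. ∎

### A.3 Proof of Theorem 4

We use two known facts. Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic triple is NP-complete (Lovász, 1973). If an NP-complete problem has a polynomial-time *selector*, then P = NP (Selman, 1979). A selector takes two instances and returns one of them, which must be a yes-instance whenever either is. We build a selector from a $(3/2-\delta)$-approximation algorithm.

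Let $H_+,H_-$ be hypergraphs without isolated vertices, with $m_+,m_-\ge1$ triples. Replace every triple of $H_j$ by a triangle, and orient the resulting $3m_j$ edges arbitrarily. A coloring $\sigma$ by $\pm1$ cuts exactly $2m_j$ edges if it is proper, and at most $2m_j-2$ otherwise.

*The MDP.* Fix a small rational $\beta>0$, depending only on $\delta$, and put $\gamma=1-\beta$. All implied constants below are absolute. There are absorbing states $z_+,z_-$, and two absorbing states $(e,1),(e,-1)$ for each edge $e$. Each has one action. The other states are as follows.

- At a vertex $x$, action $\sigma_x\in\{\pm1\}$ picks a uniformly random incident edge $e$. It moves to $(e,\sigma_x)$ if $x$ is the tail of $e$, and to $(e,-\sigma_x)$ otherwise.
- At a state $o$, action 0 moves to $z_+$ or $z_-$ with equal probability. Action $j\in\{+,-\}$ moves to $z_j$ with probability $1-\beta$, and to each vertex $x$ of $H_j$ with probability $\beta\deg(x)/(6m_j)$.
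- At a state $o'$, action $j\in\{+,-\}$ moves to $z_j$.

Starting from $o$, let $y_j(\sigma)$ be the occupancy measure under action $j$ and coloring $\sigma$, minus the occupancy measure under action 0. Each endpoint of an edge sends occupancy $\zeta_j=\beta\gamma^2/(6m_j)$ to one of that edge's two states. The two endpoints choose the same state exactly when the edge is cut. Therefore
$$\|y_j(\sigma)\|^2=C_j+2\zeta_j^2\operatorname{cut}(\sigma),$$
where $C_j$ is an easily computed rational number independent of $\sigma$. Let $L_j=(C_j+4m_j\zeta_j^2)^{1/2}$, which is at most 2. Then $\max_\sigma\|y_j(\sigma)\|$ equals $L_j$ if $H_j$ is colorable, and is at most $L_j-\zeta_j^2$ otherwise.

Starting from $o'$, let $g$ be half the difference between the occupancy measures under actions $+$ and $-$. Uniformly in $\sigma$,
$$\|y_\pm(\sigma)\mp g\|=O(\beta),\qquad\|g\|=1/\sqrt2+O(\beta).$$

Put $\eta=\min_j\zeta_j^2/3$ and $h=\eta\|g\|\le\eta$. Start at $o$ and $o'$ with probabilities proportional to $1$ and $\eta$. Compute rational numbers $\omega_j$ such that
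$$2h\le L_j-\omega_j\le(2+\beta)h.$$
The prior is zero except that $\hat c(o,j)=\omega_j/(1-\gamma)$ for $j=\pm$. Take $\Phi=I$, $r=1$, any expert, and $\varepsilon$ large enough that $U=B$. The construction takes polynomial time.

*The regret.* Consider a policy that plays $j$ at $o$ with probability $\xi_j$, and plays $+$ at $o'$ with probability $(1+\lambda)/2$. Its choices at the vertices determine points $y_j\in\operatorname{conv}\{y_j(\sigma)\}$. Its regret under the cost $\hat c-\theta$, multiplied by $1+\eta$, is
$$\Big(\max_{j,\sigma}\big[\langle\theta,y_j(\sigma)\rangle-\omega_j\big]\Big)_+-\sum_j\xi_j\big(\langle\theta,y_j\rangle-\omega_j\big)+\eta\big(|\langle\theta,g\rangle|-\lambda\langle\theta,g\rangle\big).\tag{11}$$

Suppose that only $H_+$ is colorable, and let $\|\theta\|\le1$. Every quantity $\langle\theta,y_-(\sigma)\rangle-\omega_-$ is nonpositive. Every quantity $\langle\theta,y_+(\sigma)\rangle-\omega_+$ is at most $(2+\beta)h$. For small $\beta$ we have $\omega_+>1/2$, so the latter quantity can be positive only if $\langle\theta,g\rangle>0$. Thus the policy with $\xi_+=\xi_-=0$ and $\lambda=1$ keeps (11) at most $(2+\beta)h$.

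The policy returned by the algorithm consequently keeps (11) at most $(3/2-\delta)(2+\beta)h$. Evaluating at $\theta=0$ shows that it has $\xi_+=O(h)=O(\beta)$. Now evaluate at $\theta=y_+(\sigma)/L_+$ for a proper coloring $\sigma$. Expression (11) is at least
$$(1-\xi_+)\,2h+(1-\lambda)(1-O(\beta))h.$$
If $\lambda\le0$, this is at least $(3-O(\beta))h$, which is impossible when $\beta$ is small relative to $\delta$. Hence $\lambda>0$. By symmetry, $\lambda<0$ when only $H_-$ is colorable. Returning $H_+$ exactly when $\lambda>0$ is therefore a selector.

If equal action sets and a positive initial distribution are required, two changes suffice. First, pad each state with copies of an existing action whose prior cost is higher by 2. These copies are dominated for every $\theta\in B$, so they can be removed from the returned policy without increasing its regret. Second, mix uniform mass $\beta^2\eta$ into $\nu_0$. All costs are $O(1/\beta)$, so this changes every regret by $O(\beta h)$, which the estimates above absorb. ∎
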